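\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hn}{\mathbb H_0}

\title{Testing for unobserved heterogeneous treatment effects\\ without monotone selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Huang and Xu reduce homogeneity of the effect of a binary endogenous treatment to conditional independence between an adjusted outcome and an instrument. They assume rank invariance, no defiers, a nonzero first stage and a support condition. We allow any selection rule and any exogenous instrument, and assume only that, given covariates, the sum of the potential outcomes is a strictly increasing function of one of them. Independence is then equivalent to homogeneity among the outcome types that respond to the instrument, and in the whole population under a support condition. Our assumption permits rank reversals. For continuous structural functions on a path-connected domain, it is also necessary if the equivalence is to hold for all error distributions and selection rules. For a binary instrument and finitely many covariate values, we give a test that is valid in finite samples at any instrument strength. Suppose further that ranks are invariant, the outcome has no atoms, and the first-stage response has at most $k\le n^{2/3}/\log n$ intervals of constant sign. Without knowing $k$, the test then attains the minimax separation rate $(k\log 2k)^{1/4}n^{-1/2}$ for a response-weighted measure of heterogeneity.
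\end{abstract}

\section{Introduction}

The meaning of an instrumental variable estimate depends on whether individuals with the same covariates gain equally from treatment. If they do, the conditional Wald ratio is everyone's effect. If not, it may describe only the compliers. See Imbens and Angrist (1994) and Heckman, Smith and Clements (1997). Hsu, Huang and Xu (2016, henceforth HHX) reduce this question to one of conditional independence. We determine how far their reduction extends when selection is unrestricted.

The model is
\[
Y=g(D,X,\epsilon),
\]
with a binary treatment $D$, covariates $X$, a vector of unobservables $\epsilon$ and an exogenous instrument $Z$. Write $Y_d=g(d,X,\epsilon)$. Theorem 2.1 of HHX, on which their tests rest, states that $Y_1-Y_0$ is a function of $X$ exactly when
\[
Y-D\delta(X)\indep Z\mid X,
\]
where $\delta$ is the conditional Wald ratio. It requires both potential outcomes to increase strictly in one scalar index (rank invariance). It also requires a binary instrument with a nonzero first stage, no defiers, and compliers throughout the outcome support.

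Our main result needs no selection equation and no nonzero first stage. It replaces rank invariance by the weaker condition that $Y_0+Y_1$ increases strictly with one of $Y_0$ and $Y_1$. Independence then holds if and only if the effect equals $\delta(X)$ for the outcome types whose treatment probability depends on $Z$. A support condition is used only to extend this conclusion to the remaining types. For continuous $g$ on a path-connected domain we prove a converse: whenever the condition on the sum fails, some population in which every type responds has heterogeneous effects and still satisfies the independence restriction.

We also quantify the cost of defiers, for binary $Z$ and finitely supported $X$. Under rank invariance and an atomless outcome, the cost depends on the number $k$ of intervals of ranks on which the response to the instrument keeps its sign. Monotone selection has $k=1$. For $k\le n^{2/3}/\log n$, the smallest uniformly detectable response-weighted heterogeneity has order $(k\log2k)^{1/4}n^{-1/2}$. One test attains this rate for all such $k$, and it controls size in finite samples under exogeneity alone.

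Lu and White (2014) obtained the independence characterization under unconfoundedness. The revised version of HHX (2018) retains monotone selection. It notes, following Vuong and Xu (2017), that one may assume instead that $\P(Y\le y,D=1|X,Z=1)-\P(Y\le y,D=1|X,Z=0)$ is strictly monotone in $y$. This still excludes sign changes. The closest recent result is that of Song and Zhao (2026, Propositions 1 and 2) for regression discontinuity designs. They allow ties in ranks, but exclude defiers and rank reversals. Chernozhukov and Hansen (2005) dispense with a selection equation by imposing full-rank conditions. Other tests of separability or homogeneity under endogeneity are given by Babii and Florens (2020) and Beyhum et al.\ (2022).

Several of our tools are borrowed. The characterization combines Poincar\'e recurrence with an induction modeled on Coppel's (1955) analysis of maps without two-cycles. Iterated maps were used for identification by Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015). Testing every candidate effect follows Imbens and Rosenbaum (2005) and Ding, Feller and Miratrix (2016). Multiscale comparison of distributions with few crossings comes from Diakonikolas, Kane and Nikishkin (2015), whose problem has no unknown shift. A logarithmic factor caused by an unknown shift appears in the upper bound of Collier (2012) for curve registration. Our lower bound uses the standard second-moment and moment-matching methods.

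Section 2 gives the characterization and its converse. Section 3 constructs the test and states its properties. The proofs are in the Appendix.

\section{Model and Testable Restrictions}

Let $Y=g(D,X,\epsilon)\in\R$, where $g$ is Borel, $D\in\{0,1\}$, and $X,Z,\epsilon$ are random vectors with arbitrary distributions. The null hypothesis is
\[
\Hn:\quad Y_1-Y_0=\delta(X)\ \text{ a.s., for some measurable }\delta .
\]
For any measurable $\delta$, put $W_\delta=Y-D\delta(X)$. HHX use $W_\delta+\delta(X)$, which gives the same conditional independence restriction.

\begin{assumption}[Exogeneity]\label{a1}
$Z\indep\epsilon\mid X$.
\end{assumption}

\begin{assumption}[Monotone sum]\label{a2}
For almost every $x$ there are $d\in\{0,1\}$, a Borel set $B\subset\R$ and a strictly increasing $s:B\to\R$, all depending on $x$, such that $Y_d\in B$ and $Y_0+Y_1=s(Y_d)$ a.s.\ given $X=x$.
\end{assumption}

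Assumption \ref{a2} holds under $\Hn$ and under rank invariance. To compare the conditions, write $Y_1-Y_0=\tau(Y_0)$ at a given $x$. Rank invariance requires the difference quotients of $\tau$ to exceed $-1$. Assumption \ref{a2} with $d=0$ requires them to exceed $-2$.

Let $\pi(x,y_0,y_1,z)=\P(D=1|X=x,Y_0=y_0,Y_1=y_1,Z=z)$. The \emph{responsive types} are those in the event
\[
\mathcal R=\big\{\operatorname{Var}[\pi(X,Y_0,Y_1,Z)\mid X,Y_0,Y_1]>0\big\}.
\]
With a binary instrument, these are the types among whom compliers and defiers do not cancel exactly.

\begin{assumption}[Support]\label{a3}
For almost every $x$, one of the following holds: (a) $\P(\mathcal R|X=x)=1$; (b) $\P(\mathcal R|X=x)>0$, the function $s$ in Assumption \ref{a2} is continuous, and $Y_d$ has the same support given $X=x$ and $\mathcal R$ as given $X=x$.
\end{assumption}

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a1} and \ref{a2} hold.
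\begin{enumerate}
\item[(i)] For every measurable $\delta$, $W_\delta\indep Z\mid X$ if and only if $Y_1-Y_0=\delta(X)$ a.s.\ on $\mathcal R$.
\item[(ii)] If Assumption \ref{a3} also holds, then $\Hn$ holds if and only if $W_\delta\indep Z\mid X$ for some measurable $\delta$.
\end{enumerate}
\end{theorem}

Suppose $Z$ is binary, $\E|Y|<\infty$ and the conditional first stage is nonzero. Taking conditional means shows that the only candidate for $\delta$ is the Wald ratio, so (ii) is the conclusion of HHX. Their assumptions imply ours, if their structural function is understood to be continuous in the index and, as in their 2018 version, $Z$ is also independent of the selection error jointly with $\epsilon$ given $X$. Indeed, $\pi(\cdot,1)-\pi(\cdot,0)$ is then the conditional probability of being a complier. Almost every complier therefore lies in $\mathcal R$, and their support condition gives Assumption \ref{a3}(b).

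For a model covered here but not by HHX, let $V$ be standard normal and independent of a fair coin $Z$, and set
\[
Y_0=V,\qquad Y_1=V+\tfrac32\sin V,\qquad \P(D=1|V,Z)=\tfrac12(1+Z\sin V).
\]
Ranks reverse, the response changes sign infinitely often, and the first stage is zero. Theorem \ref{t:main} shows that the heterogeneity is nevertheless visible in the distribution of the data.

Part (i) exhausts what the data can say against $\Hn$. If $W_\delta\indep Z\mid X$, the observables are also generated by $\epsilon'=W_\delta$ and $g'(d,x,e)=e+d\delta(x)$. This model satisfies $\Hn$ and Assumptions \ref{a1} and \ref{a2}.

\subsection{Discussion: necessity of the monotone sum condition}

We now fix the structural function and ask when the equivalence holds in every fully responsive population. Covariates are suppressed.

\begin{theorem}\label{t:nec}
Let $g(0,\cdot)$ and $g(1,\cdot)$ be continuous on a path-connected Borel set $\mathcal E\subset\R^p$. The following are equivalent.
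\begin{enumerate}
\item[(a)] For every law of $(\epsilon,D,Z)$ with $\epsilon\in\mathcal E$, binary $Z\indep\epsilon$ and $\P(\mathcal R)=1$, independence of $Y-\delta D$ and $Z$ for some $\delta\in\R$ implies $\Hn$.
\item[(b)] For some $d\in\{0,1\}$, the sum $g(0,\cdot)+g(1,\cdot)$ is a strictly increasing function of $g(d,\cdot)$ on $\mathcal E$.
\end{enumerate}
\end{theorem}

The dimension $p$ is arbitrary, so a single-index structure is a consequence of (a). The proof shows that even under perfect compliance the sum must determine both potential outcomes. Its last step uses defiers and a zero first stage, so we do not claim that (b) is necessary under additional restrictions on selection.

\section{Consistent Test without Monotone Selection}

\subsection{Discrete Covariates}

Let $Z$ be binary, let $X$ take $J$ values, and let $(Y_i,D_i,X_i,Z_i)_{i\le n}$ be i.i.d. Fix a level $\alpha\in(0,1)$. Within a stratum $X=x$, define for each candidate effect $t\in\R$ the signed measure
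\[
\Delta_t(I)=\P(Y-tD\in I|X=x,Z=1)-\P(Y-tD\in I|X=x,Z=0).
\]
Let $m$ be one third of the size of the smaller instrument group in the stratum, rounded down. Strata with $m\le1$ are ignored. Using the order of the sample, form three disjoint folds $l=0,1,2$ of $m$ pairs each. Every pair has one observation with $Z=1$ and one with $Z=0$. Let $\hat\Delta^l_t$ be the sample analogue of $\Delta_t$ in fold $l$.

Fold 0 supplies the bins. Let $m^*$ be the smallest power of two with $m^*\ge m$. For each $K=2^j\le m/\log m$ with $j\ge1$, sort the treated and the untreated outcomes of fold 0 separately. In each list, call every $(m^*/K)$-th value a \emph{knot}. Cut $\R$ into right-closed bins at the untreated knots and at the treated knots minus $t$. There are at most $2K+1$ bins, and the partitions are nested in $K$.

Fold 1 estimates a direction of departure, which fold 2 then tests. Put $f_{K,t}(w)=\hat\Delta^1_t(I)$ for $w$ in bin $I$. If $(Y_{iz},D_{iz})$ is the member of pair $i$ of fold 2 with $Z=z$, let
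\[
\gamma_i=f_{K,t}(Y_{i1}-tD_{i1})-f_{K,t}(Y_{i0}-tD_{i0}).
\]
We \emph{discard} $t$ if
\begin{equation}\label{ks}
\sqrt m\,\sup_w|\hat\Delta^1_t((-\infty,w])|>\sqrt{2\log(8J/\alpha)},
\end{equation}
or if, for one of the values $K=2^j$ above,
\begin{equation}\label{ms}
\sum_i\gamma_i>\Big\{2\log\big(2Jj(j+1)/\alpha\big)\sum_i\gamma_i^2\Big\}^{1/2}.
\end{equation}
The test rejects $\Hn$ if in some stratum every $t$ is discarded. The statistics depend on $t$ only through the ordering of the $Y_i-tD_i$, so it suffices to examine $O(n^2)$ values.

\begin{theorem}\label{t:size}
Under Assumption \ref{a1} and $\Hn$, the test rejects with probability at most $\alpha$ for every $n$. If no $\delta$ satisfies $W_\delta\indep Z\mid X$, its rejection probability tends to one. In particular, it is consistent against every violation of $\Hn$ that satisfies Assumptions \ref{a1}--\ref{a3}.
\end{theorem}

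For uniform power we return to rank invariance and count the sign changes of the response. Fix $\kappa\in(0,1/(2J)]$.

\begin{assumption}\label{a4}
$Y$ has no atoms, and $\P(X=x,Z=z)\ge\kappa$ for all $x,z$. There is a scalar $V=\nu(X,\epsilon)$ with $Y_d=\tilde g(d,X,V)$ and each $\tilde g(d,x,\cdot)$ strictly increasing. For each $x$, the line splits into at most $k$ intervals, on each of which
\[
\rho(x,v)=\P(D=1|X=x,V=v,Z=1)-\P(D=1|X=x,V=v,Z=0)
\]
is nonnegative throughout or nonpositive throughout.
\end{assumption}

Let $\mathcal P_k$ be the class of models satisfying Assumptions \ref{a1} and \ref{a4}. We measure heterogeneity by
\begin{gather*}
h=\max_x\,\inf_t\,\sup_w H_x(t,w),\\
H_x(t,w)=\E\big[|\rho(x,V)|\,|\one(Y_0\le w)-\one(Y_1-t\le w)|\,\big|\,X=x\big].
\end{gather*}
Under perfect compliance, $h$ is the Kolmogorov distance between the two potential outcome distributions after the best shift, in the worst stratum. In general $\int H_x(t,w)\,dw=\E[|\rho|\,|Y_1-Y_0-t|\,|X=x]$. For potential outcomes in $[0,1]$, the minimum over $t$ of this weighted absolute deviation is thus at most $2h$.

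\begin{lemma}\label{l:quant}
For a model in $\mathcal P_k$ and any $x,t,w$, there are at most $k$ disjoint intervals $I_i$ with $H_x(t,w)\le\sum_i|\Delta_t(I_i)|$.
\end{lemma}

For the Kolmogorov--Smirnov step \eqref{ks}, the lemma guarantees power when $h$ is a large multiple of $k/\sqrt n$. Step \eqref{ms} improves on this. Put
\[
r_{n,k}=\frac{(k\log 2k)^{1/4}}{\sqrt n}.
\]

\begin{theorem}\label{t:rate}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $C,c>0$, depending only on $\alpha,\beta,J,\kappa$, such that the following hold for all $n\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(i)] The test has power at least $1-\beta$ at every model in $\mathcal P_k$ with $h\ge C(r_{n,k}+k\log n/n)$.
\item[(ii)] Every test with level $\alpha$ on the null models in $\mathcal P_k$ has power below $1-\beta$ at some model in $\mathcal P_k$ with $h\ge c\min(1,r_{n,k})$. This remains true if $\mathcal P_k$ is restricted to continuous $\tilde g$ and to first stages $\E[\rho(x,V)|X=x]\ge1/2$.
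\end{enumerate}
\end{theorem}

If $k\le n^{2/3}/\log n$, then $k\log n/n=O(r_{n,k})$. In this range $r_{n,k}$ is the minimax rate, including its logarithm, and the test attains it without using $k$. We do not determine the rate for larger $k$. If the null effect were known, Lemma \ref{l:quant} would leave a two-sample problem of the kind studied by Diakonikolas, Kane and Nikishkin (2015, Theorem 1). Their rate in this range is $k^{1/4}/\sqrt n$, so the factor $(\log2k)^{1/4}$ is the price of not knowing $\delta$.

\subsection{Continuous Covariates}

Theorem \ref{t:main} places no condition on the law of $X$. Suppose the Wald ratio $\delta$ is well defined. Any test that is consistent against failure of $W_\delta\indep Z\mid X$ is then, under its own regularity conditions and Assumptions \ref{a1}--\ref{a3}, consistent against failure of $\Hn$. This is the restriction that the continuous-covariate statistic of HHX targets, so its interpretation needs neither monotone selection nor rank invariance. Theorems \ref{t:size} and \ref{t:rate} are claimed only for finitely supported $X$.

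\appendix
\section*{Appendix}
\section{Proofs of Lemmas and Theorems}

We write $T_\#\mu$ for the image of a signed measure $\mu$ under $T$, and $|\mu|$ for its total variation measure. The constant $C$ may change from line to line.

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}
Let $\tilde\pi(x,y_0,y_1,z)=\pi(x,y_0,y_1,z)-\int\pi(x,y_0,y_1,z')\,\P(dz'|x)$. By Assumption \ref{a1},
\[
\mathcal R=\Big\{\int|\tilde\pi(X,Y_0,Y_1,z)|\,\P(dz|X)>0\Big\}\quad\text{a.s.}
\]
Also $f(W_\delta)=f(Y_0)+D\{f(Y_1-\delta(X))-f(Y_0)\}$. Hence, for almost every $(x,z)$ and all bounded Borel $f$,
\begin{multline}\label{key}
\E[f(W_\delta)|X=x,Z=z]-\E[f(W_\delta)|X=x]\\
=\E\big[\tilde\pi(x,Y_0,Y_1,z)\{f(Y_1-\delta(x))-f(Y_0)\}\,\big|\,X=x\big].
\end{multline}
If $Y_1-Y_0=\delta(X)$ a.s.\ on $\mathcal R$, Fubini's theorem shows that the right side vanishes for almost every $(x,z)$. This gives independence.

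Conversely, assume independence. Fix $(x,z)$ at which \eqref{key} vanishes for all $f$, and take $d,B,s$ from Assumption \ref{a2}. Define
\[
T(y)=s(y)-y-(1-2d)\delta(x)\quad(y\in B),\qquad T(y)=y\quad(y\notin B),
\]
and $\mu(A)=\E[\tilde\pi(x,Y_0,Y_1,z)\one(Y_d\in A)|X=x]$. Then $T(Y_0)=Y_1-\delta(x)$ if $d=0$, and $T(Y_1)=Y_0+\delta(x)$ if $d=1$. In both cases \eqref{key} gives $T_\#\mu=\mu$. Since $y+T(y)$ is strictly increasing on $B$, Lemma \ref{l:rec} gives $T(y)=y$ for $|\mu|$-almost every $y$.

The pair $(Y_0,Y_1)$ is a function of $Y_d$, so $|\mu|$ has density $|\tilde\pi|$ with respect to the conditional law of $Y_d$. Therefore
\[
\E\big[|\tilde\pi(x,Y_0,Y_1,z)|\,\one(Y_1-Y_0\ne\delta(x))\,\big|\,X=x\big]=0 .
\]
Integrating over $(x,z)$ proves (i).

For (ii), it remains to extend $Y_1-Y_0=\delta(x)$ beyond $\mathcal R$ under Assumption \ref{a3}(b). The set $\{y\in B:T(y)=y\}$ is closed in $B$ and has probability one given $X=x$ and $\mathcal R$. It therefore contains every point of $B$ in the common support, and so has probability one given $X=x$.
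\end{proof}

\subsection{Proof of Theorem \ref{t:nec}}
\begin{proof}
Theorem \ref{t:main} shows that (b) implies (a). Assume (a), and call $(g(0,e),g(1,e))$ the type of $e$. Below, $Z$ is a fair coin independent of $\epsilon$.

Suppose two distinct types $(a,b)$ and $(a',b')$ have the same sum. Give each probability $1/2$, and set $D=Z$ and $\delta=b-a'=b'-a$. Then $Y-\delta D$ is uniform on $\{a,a'\}$ for both values of $Z$. The two effects differ by $2(a'-a)\ne0$, contradicting (a).

Thus, with $S=g(0,\cdot)+g(1,\cdot)$, we have $g(d,\cdot)=f_d\circ S$ for functions $f_d$ on the interval $S(\mathcal E)$, and $f_0(u)+f_1(u)=u$. Each compact subinterval of $S(\mathcal E)$ lies in $S(\Gamma)$ for some compact path $\Gamma\subset\mathcal E$. The map $S:\Gamma\to S(\Gamma)$ is a quotient map, so $f_d$ is continuous.

If one $f_d$ is injective, it is strictly monotone. Then either $f_d$ or $f_{1-d}$ is strictly increasing, and (b) follows. Suppose neither is injective. For each $d$, choose a nondegenerate compact interval at whose endpoints $f_d$ takes equal values. Choose an interior point $\sigma_d$ at which $f_d$ attains its maximum or minimum over that interval, with $\sigma_0\ne\sigma_1$ if possible. If this is impossible, each $\sigma_d$ is the only such point.

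For small $\ell>0$, the function $f_d(u+\ell)-f_d(u)$ has weakly opposite signs at $u=\sigma_d-\ell$ and $u=\sigma_d$. It therefore vanishes at some $u_d\in[\sigma_d-\ell,\sigma_d]$. The four numbers $u_0,u_0+\ell,u_1,u_1+\ell$ are distinct. If $\sigma_0\ne\sigma_1$, this holds because $\ell$ is small. Otherwise uniqueness forces $u_d<\sigma_0<u_d+\ell$ for both $d$, and $u_0\ne u_1$ because $f_0+f_1$ is injective.

These numbers are the sums of four distinct types, of the form
\[
(a,b),\qquad(a,b+\ell),\qquad(a',b'),\qquad(a'+\ell,b').
\]
Give each probability $1/4$. Let $D=Z$ for the first and third and $D=1-Z$ for the others, so that $\P(\mathcal R)=1$. With $\delta=b-a'$, the values of $Y-\delta D$ for the four types are
\[
a',\ a,\ b'-\delta,\ a'+\ell\quad\text{if }Z=1,\qquad\quad
a,\ a'+\ell,\ a',\ b'-\delta\quad\text{if }Z=0.
\]
Independence holds, but the first two types have different effects. This contradicts (a).
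\end{proof}

\subsection{Proof of Theorem \ref{t:size}}
\begin{proof}
Condition on all $(X_i,Z_i)$ and fix a stratum. Under $\Hn$, at $t=\delta(x)$, the variables $Y_i-tD_i$ are i.i.d. The Dvoretzky--Kiefer--Wolfowitz inequality, $\P(\sqrt m\|\hat F-F\|_\infty>u)\le2e^{-2u^2}$ (Massart, 1990), bounds the probability of \eqref{ks} by $\alpha/(2J)$. Given folds 0 and 1, the $\gamma_i$ are independent and symmetric. Hoeffding's inequality, conditional on their absolute values, bounds the probability of \eqref{ms} by $\alpha/\{2Jj(j+1)\}$. Summing over $j$ and strata gives level $\alpha$.

Let $P_z$ be the law of $(Y,D)$ given $X=x,Z=z$. Define
\[
\mu_d(A)=(2d-1)(P_1-P_0)(A\times\{d\}),\qquad M_d(y)=\mu_d((-\infty,y]).
\]
Then
\begin{equation}\label{cum}
\Delta_t((-\infty,w])=M_1(w+t)-M_0(w).
\end{equation}
If no $\delta$ gives independence, there is a stratum in which both instrument values have positive probability and $\Delta_t\ne0$ for all $t$.

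We claim that $\inf_t\sup_w|M_1(w+t)-M_0(w)|>0$ in this stratum. Otherwise the supremum tends to zero along some $t_i\to t\in[-\infty,\infty]$. If $t$ is finite, then $M_1(w+t)=M_0(w)$ at continuity points, and everywhere by right continuity. If $t=-\infty$, then $M_0\equiv0$ and hence $M_1\equiv0$. If $t=\infty$, the same holds with the roles reversed. Each case gives $\Delta_t=0$ for some real $t$, a contradiction.

By the Glivenko--Cantelli theorem, the sample version of \eqref{cum} converges uniformly in $(t,w)$. So \eqref{ks} discards every $t$ with probability tending to one. The last assertion follows from Theorem \ref{t:main}(ii).
\end{proof}

\subsection{Proof of Lemma \ref{l:quant}}
\begin{proof}
Condition on $X=x$. By exogeneity, $\mu_d(I)=\E[\rho\one(Y_d\in I)]$. The events $\{Y_0\le w\}$ and $\{Y_1-t\le w\}$ are nested, because both outcomes increase in $V$. So for $A=(-\infty,w]$ or $A=(w,\infty)$,
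\[
H_x(t,w)=\E[|\rho|\one(Y_0\in A)]-\E[|\rho|\one(Y_1-t\in A)].
\]
Split $A$ into at most $k$ intervals $I_i$ such that $\rho$ keeps its sign on each event $\{Y_0\in I_i\}$. The first expectation equals $\sum_i|\mu_0(I_i)|$, and the second is at least $\sum_i|\mu_1(I_i+t)|$. Since $\Delta_t(I)=\mu_1(I+t)-\mu_0(I)$, the triangle inequality gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{t:rate}(i)}
\begin{proof}
Work in the stratum that attains $h$. As $h\le1$, enlarging $C$ lets us assume that $n$ is large. Then $m\ge\max(3,\kappa n/12)$ with probability at least $1-\beta/2$. Condition on values of the $(X_i,Z_i)$ for which this holds. It suffices to show that, with probability at least $1-\beta/2$, every $t$ that is not discarded satisfies
\begin{equation}\label{goal}
\sup_wH_x(t,w)\le C(r_{m,k}+k\log m/m).
\end{equation}
Let $K_0$ be the power of two in $[2k,4k)$. If $K_0>m/\log m$, then \eqref{goal} is trivial. Otherwise we use the scales $K_i=2^iK_0\le m/\log m$.

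\emph{Step 1: bin probabilities.} The relative Vapnik--Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give the following with probability at least $1-\beta/6$. For every set $A=I\times\{d\}$ with $I$ an interval, and each empirical law $\hat P^l_z$ with $l\in\{0,2\}$,
\[
P_z(A)\le2\hat P^l_z(A)+C\log m/m,\qquad \hat P^l_z(A)\le2P_z(A)+C\log m/m .
\]
At any $t$, a bin of scale $K$ contains at most $2m/K$ fold-0 observations of each treatment status. Hence, for all $t$, $K$ and bins $I$,
\begin{equation}\label{mass}
P_z(Y-tD\in I)\le C/K,\qquad \hat P^2_z(Y-tD\in I)\le C/K.
\end{equation}
The first bound is an event determined by fold 0.

\emph{Step 2: localization.} Let
\[
\Omega(u)=\sum_{z,d}\sup\Big(\sum_i\big|\sqrt m(\hat P^1_z-P_z)(I_i\times\{d\})\big|^4\Big)^{1/4},
\]
where the supremum is over finite families of disjoint intervals with $P_z(I_i\times\{d\})\le u$. The probability integral transform and Lemma \ref{l:var} give $\E\Omega(u)\le Cu^{1/4}$ for $u\ge1/m$. Choose a constant $M\ge\sqrt{2\log(8J/\alpha)}$ with $\P(\Omega(1)>M)\le\beta/6$, and work on $\{\Omega(1)\le M\}$. Every $t$ that survives \eqref{ks} then lies in the nonrandom closed set
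\[
\mathcal T=\{t:\sqrt m\sup_w|\Delta_t((-\infty,w])|\le2M\}.
\]

\emph{Step 3: uniformity in $t$.} Fix $K=K_i$. List the bins from left to right, inserting an empty bin when two cut points coincide. Define the vectors
\[
a_t=\sqrt m\,(\Delta_t(I))_I,\qquad e^l_t=\sqrt m\,(\hat\Delta^l_t(I)-\Delta_t(I))_I,\qquad b_t=a_t+e^1_t .
\]
Let $\Pi(a)=a/\max(1,\|a\|)$ be the projection on the Euclidean unit ball, which is 1-Lipschitz. Let $F_t(y,d)$ be the coordinate of $\Pi(a_t)$ at the bin containing $y-td$, and define $F'_t$ in the same way from $b_t$. Both are bounded by one. By \eqref{mass}, both have second moment at most $C/K$ under $P_z$.

The 4-variation of a function $F$ on $\mathcal T$ is $\sup(\sum_j|F(t_j)-F(t_{j-1})|^4)^{1/4}$, over finite increasing sequences in $\mathcal T$. By \eqref{cum}, the value of $\sqrt m\Delta_t((-\infty,w])$ at the cut point of a knot $q$ is
\[
\sqrt m\{M_1(q+t)-M_0(q)\}\quad\text{or}\quad\sqrt m\{M_1(q)-M_0(q-t)\},
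\]
according as $q$ is untreated or treated. By Assumption \ref{a4}, this function of $t$ has at most $k$ monotone pieces. It is bounded by $2M$ on $\mathcal T$, so its 4-variation there is at most $8Mk$. Its fold-1 estimation error has 4-variation at most $\Omega(1)\le M$.

Now fix $(y,d)$. The $t$-line splits into at most $CK^2$ intervals, possibly singletons, on which the ordering of the cut points and $y-td$ is constant. On each of them, $y-td$ stays in the same bin. Moreover, each coordinate of $a_t$ or $b_t$ is a difference of two fixed cumulative values as above, or of their estimates, with value zero at $\pm\infty$. Both vectors thus have 4-variation at most $CKk\le CK^2$ on each interval. Jumps of $F_t$ and $F'_t$ between intervals are at most 2. Hence $F_t(y,d)$ and $F'_t(y,d)$ have 4-variation at most $CK^4$ on $\mathcal T$.

Put $\lambda_i=(\log K_i/K_i)^{1/2}$. Apply Lemma \ref{l:max} to $F_t$ in fold 1 given fold 0, and to $F'_t$ in fold 2 given folds 0 and 1. On the events required above of the conditioning folds, both
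\[
\sup_{t\in\mathcal T}|\langle\Pi(a_t),e^1_t\rangle|\quad\text{and}\quad\sup_{t\in\mathcal T}|\langle\Pi(b_t),e^2_t\rangle|
\]
have conditional mean at most $C\lambda_i$. By H\"older's inequality, $\sup_t\|e^1_t\|\le(2K+1)^{1/4}\Omega(C/K)$, and the right side has bounded mean. Apply Markov's inequality with weights $w_i=(i+1)^2$. Outside a further event of probability $\beta/6$, for all $i$ and $t\in\mathcal T$,
\begin{equation}\label{noise}
\begin{gathered}
\|e^1_t\|\le Cw_i,\qquad|\langle a_t,e^1_t\rangle|\le Cw_i\lambda_i(1+\|a_t\|),\\
|\langle b_t,e^2_t\rangle|\le Cw_i\lambda_i(1+\|b_t\|).
\end{gathered}
\end{equation}

\emph{Step 4: one scale.} Suppose $t$ is not discarded. The sum of the $\gamma$'s equals $\langle b_t,a_t+e^2_t\rangle$. By \eqref{mass}, the sum of their squares is at most $C\|b_t\|^2/K_i$. Failure of \eqref{ms} therefore gives $\langle b_t,a_t+e^2_t\rangle\le C\lambda_i\|b_t\|$. With \eqref{noise},
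\[
\|a_t\|^2=\langle b_t,a_t+e^2_t\rangle-\langle a_t,e^1_t\rangle-\langle b_t,e^2_t\rangle\le Cw_i\lambda_i(w_i+\|a_t\|).
\]
Since $\lambda_i\le1$, it follows that $\|a_t\|\le Cw_i\lambda_i^{1/2}$ at scale $K_i$.

\emph{Step 5: summing the scales.} Take the intervals of Lemma \ref{l:quant}, and approximate each from inside by bins of successive scales. At scale $K_0$ at most $2K_0+1\le Ck$ bins are used in total. When $K$ doubles, a bin receives at most one new knot of each status, so it splits into at most three bins. Each later scale therefore adds at most six bins per interval. The final remainder of each interval lies in two bins of the finest scale, and contributes at most $C\log m/m$ by \eqref{mass}. The Cauchy--Schwarz inequality at each scale gives
\[
H_x(t,w)\le C\sqrt{\frac km}\sum_{i\ge0}(i+1)^2\Big(\frac{\log(2^iK_0)}{2^iK_0}\Big)^{1/4}+\frac{Ck\log m}m .
\]
The sum is at most $C(\log(2k)/k)^{1/4}$, which proves \eqref{goal}.
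\end{proof}

\subsection{Proof of Theorem \ref{t:rate}(ii)}\label{s:lower}
\begin{proof}
Let $Z$ be a fair coin. Let $X$ be uniform and independent of all other variables, so that it can be ignored. Put $\eta=(1-\alpha-\beta)/4$.

For $k$ below any fixed constant, take $D=Z$, $Y_0=V\sim N(0,1)$ and $Y_1=(1+\theta)V$. Compare $\theta=0$ with $\theta=c_1/\sqrt n$. Using $w=1$ for $t\le0$ and $w=-1$ for $t\ge0$ gives $h\ge\Phi(1)-\Phi(1/(1+\theta))\ge c\theta$. The Kullback--Leibler divergence between the samples is $O(c_1^2)$, so Pinsker's inequality proves the claim for small $c_1$.

From now on $k$ is large. Put
\[
N=\lfloor(k-1)/360\rfloor,\qquad\ell=720N,\qquad\theta=\min\{1/2,\ c_0(N\log N)^{1/4}n^{-1/2}\},
\]
where the constant $c_0>0$ is chosen in Step 4.

\emph{Step 1: two patterns with equal moments.} A \emph{site} consists of four consecutive unit intervals. It carries a step function that vanishes on the fourth and is described on the first three by a vector. The column vectors
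\[
p_1=(1,-\tfrac23,-\tfrac13)',\quad p_2=(0,1,-1)',\quad q_1=(1,-1,0)',\quad q_2=(1,-\tfrac13,-\tfrac23)'
\]
satisfy
\begin{equation}\label{mom}
\tfrac9{10}p_1p_1'+\tfrac1{10}p_2p_2'=\tfrac9{20}(q_1q_1'+q_2q_2').
\end{equation}
Each describes a positive lobe of area one followed immediately by a negative lobe of area one.

A \emph{short group} has nine sites and length 36. Its sites independently carry $p_1$ with probability $9/10$ and $p_2$ otherwise. A \emph{long group} has ten sites and length 40. One site, chosen uniformly, is empty, and the others independently carry $q_1$ or $q_2$ with equal probabilities. In both kinds of group, the nine nonempty sites are multiplied, in order, by nine independent fair signs.

Ten independent short groups and nine independent long groups each fill a \emph{block} of length 360. The two resulting random vectors in $[-1,1]^{360}$ have equal moments up to order three. Indeed, odd moments vanish, distinct sites are uncorrelated, and \eqref{mom} matches the second moments within a site.

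\emph{Step 2: the priors.} We build step functions $u_0,u_1$ supported on $[0,\ell)$. Under the null prior, each consists of $20N$ short groups. Under the alternative prior, $u_0$ has $10N$ short groups followed by $9N$ long groups, while $u_1$ has $9N$ long groups followed by $10N$ short groups.

Draw an offset $j$ uniformly from $\{1,\dots,\lfloor\sqrt N\rfloor\}$, and pair group $i$ of $u_0$ with group $i+j$ of $u_1$. Set the $2j$ unpaired groups to zero. Different pairs are independent. Under the null, paired groups are identical, and we put $\delta=36j$. Under the alternative, they share their nine signs and are otherwise independent, and we put $\delta=0$.

For a large $L\ge\ell$, let $(Y,D)$ given $Z=z$ have density
\begin{equation}\label{dens}
\frac{1+\theta(2z-1)(2d-1)u_d(y)}{4\ell}\one(0\le y<\ell)+\frac{\one(d=z)}{2L}\one(L\le y-d\delta\le2L).
\end{equation}
Since $\int u_d=0$, this is a probability density with first stage $1/2$. The measure $\mu_d$ has density $\theta u_d/(2\ell)+\one_{[L+d\delta,\,2L+d\delta]}/(2L)$.

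There is an increasing homeomorphism $\varphi$ of $\R$ with $\varphi_\#\mu_0=\mu_1$. Under the null, take $\varphi(y)=y+\delta$. Under the alternative, $u_0$ and $u_1$ have the same sequence of signed lobes. In both, the two lobes of a site are adjacent, and successive nonempty sites are separated by gaps. Map corresponding lobes by matching cumulative area, and map corresponding gaps linearly. Extend $\varphi$ so that it is the identity on $[\ell,\infty)$.

Define $V=Y$ if $D=0$ and $V=\varphi^{-1}(Y)$ if $D=1$. Then
\[
\P(V\in A|Z=1)-\P(V\in A|Z=0)=\mu_1(\varphi(A))-\mu_0(A)=0.
\]
So $\epsilon=V$, $Y_0=V$ and $Y_1=\varphi(V)$ generate \eqref{dens} and satisfy Assumption \ref{a1}. Moreover $\rho(v)\P(V\in dv)=\mu_0(dv)$ has at most $360N+1\le k$ sign intervals. All these models lie in $\mathcal P_k$, and those drawn from the null prior satisfy $\Hn$.

\emph{Step 3: separation.} Consider an alternative. Each paired group of $u_0$ has $|\mu_0|$-mass $\theta/(80N)$. For $i\le8N$, group $i$ of $u_0$ is short and its partner is long. On its lobes,
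\[
4i-40\le\varphi(y)-y-40j\le4i+36 .
\]
Let $N\ge20$. If $t\le40j+16N$, then $\varphi(y)-t-y>9N$ on the lobes of the groups with $7N<i\le8N$. Otherwise $\varphi(y)-t-y<-9N$ on the lobes of the groups with $i\le N$.

Choose $\lfloor N/4\rfloor$ consecutive groups in the relevant range. They span at most $9N$. Let $w$ be their right endpoint in the first case and their left endpoint in the second. Then $\one(y\le w)\ne\one(\varphi(y)-t\le w)$ almost everywhere on their lobes. Hence $h\ge\lfloor N/4\rfloor\theta/(80N)\ge\theta/400\ge c\min(1,r_{n,k})$.

\emph{Step 4: indistinguishability.} Let the sample size be Poisson with mean $n'=C_0n$, where $C_0=C_0(\eta)$ makes it at least $n$ with probability at least $1-\eta$. Given the model, disjoint regions of $(y,d)$-space then carry independent data. Put $\lambda=n'\theta^2/(4\ell)$, so that
\[
N\lambda^2\le Cc_0^4\log N .
\]
We compare the two mixtures in four stages. All limits are as $N\to\infty$, uniformly in $n$, and we use $\mathrm{TV}\le\sqrt{\chi^2}$.

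First, replace $\delta$ by zero in the second term of \eqref{dens}. This costs at most $36n'\sqrt N/L$ in total variation, which is below $\eta$ for large $L$. That term is now common to all models and can be ignored.

Second, fill the unpaired groups with independent groups of their designated kind. By Lemma \ref{l:poi} with $r=2$, for each offset the $\chi^2$ cost is at most $(1+C\lambda^2)^{2\sqrt N}-1\to0$.

Third, for either prior, let $Q$ be the mixture in which all groups are independent. The filled mixture has density $\lfloor\sqrt N\rfloor^{-1}\sum_j\Lambda_j$ with respect to $Q$. Here $\Lambda_j$ is a product over the pairs $(i,i+j)$, and each factor is the joint density of the data in the two groups divided by the product of its marginals. Lemma \ref{l:poi} with $r=2$ gives $\E_Q\Lambda_j^2\le(1+C\lambda^2)^{20N}$.

For $j\ne j'$, the union of the two pairings contains no cycle. A cycle would alternate between them, and every two steps would change the group index by the same nonzero amount. Each factor has $Q$-mean one in either argument when the other is fixed. Integrating out leaves successively gives $\E_Q\Lambda_j\Lambda_{j'}=1$. The $\chi^2$ divergence from $Q$ is therefore at most $N^{Cc_0^4}/\lfloor\sqrt N\rfloor$, which tends to zero for small $c_0$.

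Fourth, the null and alternative versions of $Q$ are products over the same $4N$ blocks. By Step 1 and Lemma \ref{l:poi} with $r=4$, their $\chi^2$ divergence is at most $(1+C\lambda^4)^{4N}-1\to0$.

For large $N$, the original mixtures are thus within $2\eta$ in total variation. Apply a level-$\alpha$ test to the first $n$ observations, accepting if there are fewer. This preserves its level and loses at most $\eta$ in power. The original test therefore has average power at most $\alpha+3\eta<1-\beta$ under the alternative prior.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{l:rec}
Let $T:\R\to\R$ be Borel, with $y+T(y)$ strictly increasing on a Borel set $B$. Let $\mu$ be a finite signed measure concentrated on $B$ with $T_\#\mu=\mu$. Then $T(y)=y$ for $|\mu|$-almost every $y$.
\end{lemma}
\begin{proof}
We have $|\mu|=|T_\#\mu|\le T_\#|\mu|$. The two sides have equal total mass, so $T$ preserves $|\mu|$. In particular, the set $B_\infty$ of points whose whole orbit lies in $B$ has full measure.

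We claim that $T^ny-y$ has the same sign as $Ty-y$ for all $y\in B_\infty$ and $n\ge1$. Let $n\ge2$, assume the claim for smaller exponents, and write $y_i=T^iy$. Suppose $y_1>y_0$ but $y_n\le y_0$. The hypothesis at $y_0$ gives $y_{n-1}>y_0$. Since $y_n<y_1$, the hypothesis at $y_1$ gives $y_2<y_1$, and hence $y_{n-1}\le y_1$. Thus
\[
y_{n-1}+T(y_{n-1})\le y_1+y_0=y_0+T(y_0),
\]
contradicting $y_{n-1}>y_0$. The case $y_1<y_0$ is symmetric, and the case $y_1=y_0$ is immediate.

Poincar\'e's recurrence theorem states that, for a map preserving a finite measure, almost every point of a measurable set returns to it infinitely often. Let $E=\{y\in B_\infty:Ty>y\}$. Almost every $y\in E$ has $T^iy\in E$ for some $i\ge1$, and returns infinitely often to $(-\infty,q)$ for every rational $q>y$. But the claim gives $T^ny\ge T^iy>y$ for all $n\ge i$, which rules this out for $q\in(y,T^iy)$. So $|\mu|(E)=0$. The set where $Ty<y$ is handled symmetrically.
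\end{proof}

The next lemma is a local form of the $p$-variation bound for empirical processes in Dudley (1992).

\begin{lemma}\label{l:var}
Let $G=\sqrt m(\hat P-P)$ for $m$ i.i.d.\ uniform observations on $[0,1]$. For $u\ge1/m$,
\[
\E\sup\Big(\sum_iG(I_i)^4\Big)^{1/4}\le Cu^{1/4},
\]
where the supremum is over finite families of disjoint intervals of length at most $u$.
\end{lemma}
\begin{proof}
Choose $L$ with $2^{-L}\le1/m<2^{1-L}$. Each $I_i$ is a disjoint union of at most two dyadic intervals of each length $2^{-l}\le u$ with $l\le L$, and at most two remainders. Each remainder lies inside a dyadic interval of length $2^{-L}$.

For a dyadic interval $A$ of length at least $2^{-L}$, we have $\E G(A)^4\le3|A|^2+|A|/m\le5|A|^2$. By Minkowski's and Jensen's inequalities, level $l$ contributes at most $2(5\cdot2^{-l})^{1/4}$ to the expectation. These terms sum to at most $Cu^{1/4}$.

The absolute $G$-values of the remainders inside a finest interval $A$ sum to at most $|G(A)|+2m^{-1/2}$. The remainders thus contribute at most $2(5\cdot2^{-L})^{1/4}+4\cdot2^{L/4}m^{-1/2}\le Cm^{-1/4}$.
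\end{proof}

\begin{lemma}\label{l:max}
Let $\mathcal T\subset\R$ be closed and $2\le K\le m/\log m$. Let $F_t(o)$, $t\in\mathcal T$, be jointly measurable, with $|F_t|\le1$ and $PF_t^2\le C_1/K$. Suppose $t\mapsto F_t(o)$ has 4-variation at most $C_1K^4$ for each $o$. Then, for $m$ i.i.d.\ draws from $P$ and a constant $C$ depending only on $C_1$,
\[
\E\sup_t|\sqrt m(\hat P-P)F_t|\le C\sqrt{\log K/K}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be a probability measure. If $t_1<\dots<t_r$ and the $F_{t_i}$ are $\zeta$-separated in $L^2(Q)$, then
\[
(r-1)\zeta^4\le\sum_iQ|F_{t_{i+1}}-F_{t_i}|^4\le(C_1K^4)^4.
\]
So the covering numbers are at most $(CK^4/\zeta)^4$ for $\zeta\le1$.

We use the following inequality (Gin\'e and Guillou, 2001, Proposition 2.1, with symmetrization). Suppose a measurable class is bounded by one, has second moments at most $\sigma^2\le1$, and has $L^2(Q)$ covering numbers at most $(A/\zeta)^v$ for all $Q$, where $A\ge5$ and $v\ge1$. Then the expected supremum of its empirical process is at most a universal constant times
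\[
\sigma\sqrt{v\log(A/\sigma)}+v\log(A/\sigma)/\sqrt m .
\]
Take $v=4$, $A=CK^4$ and $\sigma^2=\min(1,C_1/K)$, and use $K\log K\le Cm$.
\end{proof}

\begin{lemma}\label{l:poi}
In the Poisson experiment of Appendix \ref{s:lower}, let $\theta\le1/2$ and $\lambda\le1$. Consider the data from $b\le360$ of the regions $[i,i+1)\times\{d\}$ in $[0,\ell)\times\{0,1\}$, with step heights $u\in[-1,1]^b$. Let $\Gamma,\Gamma'$ be priors on $u$ with equal moments of all orders below $r\in\{2,4\}$, and let $\Gamma'$ be invariant under $u\mapsto-u$. Then the mixtures satisfy $\chi^2(P_\Gamma,P_{\Gamma'})\le C\lambda^r$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Under $u=0$, each region contains a Poisson number of points with mean $\lambda/\theta^2$, and the signs $\xi=(2Z-1)(2D-1)$ are independent and fair. The likelihood ratio of $u$ is the product over points $L_u=\prod\{1+\theta\xi u_D(Y)\}$.

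Let $S$ be the number of points, and put $\omega=(1-\theta^2)^{-1/2}\le1+\theta^2$. By symmetry,
\[
\int L_u\,d\Gamma'\ge\int\sqrt{L_uL_{-u}}\,d\Gamma'\ge\omega^{-S}.
\]
The Poisson generating function gives
\[
\E_0[\omega^SL_uL_{u'}]=\exp\{b(\omega-1)\lambda/\theta^2\}\exp\{\omega\lambda\langle u,u'\rangle\}.
\]
Therefore
\[
\chi^2(P_\Gamma,P_{\Gamma'})\le e^b\iint e^{\omega\lambda\langle u,u'\rangle}\,d(\Gamma-\Gamma')(u)\,d(\Gamma-\Gamma')(u').
\]
Expand the exponential. Terms of degree below $r$ vanish, and the others sum to at most $C\lambda^r$ because $|\langle u,u'\rangle|\le360$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babii, A. and J.-P. Florens (2020). Are unobservables separable? Toulouse School of Economics Working Paper 802.

Beyhum, J., J.-P. Florens, E. Lapenta and I. Van Keilegom (2022). Testing for homogeneous treatment effects in linear and nonparametric instrumental variable models. arXiv:2208.05344.

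Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.

Collier, O. (2012). Minimax hypothesis testing for curve registration. \emph{Electronic Journal of Statistics} 6. arXiv:1109.1244.

Coppel, W. A. (1955). The solution of equations by iteration. \emph{Proceedings of the Cambridge Philosophical Society} 51.

D'Haultf\oe uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.

Diakonikolas, I., D. M. Kane and V. Nikishkin (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{FOCS}. arXiv:1508.05538.

Ding, P., A. Feller and L. Miratrix (2016). Randomization inference for treatment effect variation. \emph{Journal of the Royal Statistical Society B} 78.

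Dudley, R. M. (1992). Fr\'echet differentiability, $p$-variation and uniform Donsker classes. \emph{Annals of Probability} 20.

Gin\'e, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Annales de l'Institut Henri Poincar\'e B} 37.

Heckman, J. J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. \emph{Review of Economic Studies} 64.

Hsu, Y.-C., T.-C. Huang and H. Xu (2016). Testing for unobserved heterogeneous treatment effects. arXiv:1611.06304. Revised version (2018): arXiv:1803.07514.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument. \emph{Journal of the Royal Statistical Society A} 168.

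Lu, X. and H. White (2014). Testing for separability in structural equations. \emph{Journal of Econometrics} 182.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.

Song, X. and H. Zhao (2026). Testing for treatment effect heterogeneity beyond conditional location shifts in regression discontinuity designs. arXiv:2609.27691.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. \emph{Quantitative Economics} 8.

\endgroup
\end{document}
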